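# Belief Updates in Finite Domains: The Likelihood Ratio to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In the 1980s, Heckerman proposed axioms for a measure of change in belief and argued that, in a probabilistic context, they admit only monotonic transformations of the likelihood ratio. His argument uses functional equations whose variables range over a continuum. In this paper, the axioms are examined on one fixed probability space, which may be finite. It is shown that the exact conclusion fails on every sufficiently large finite uniform space. It is then shown, without any continuity assumption, that the conclusion holds to second order on every space whose outcomes have probability at most δ. For events of probability bounded away from zero, a monotonic transformation of the update equals the log likelihood ratio to within δ² times a power of log(1/δ). The exponent 2 is optimal. If the axiom for combining updates is removed, the optimal exponent is 1.

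## Introduction

A *belief update* $U(H,E,e)$ measures how much evidence $E$ changes the belief in a hypothesis $H$, given background information $e$. Following Cox [1], Heckerman [2] listed properties for such a measure and concluded that a probabilistic update must be a monotonic transformation of
$$\lambda(H,E,e)=p(E|He)/p(E|\neg He).$$

Arguments of this kind need a rich supply of events. Paris [3] made a density requirement explicit for Cox's theorem. Halpern [4, 5] showed that Cox's theorem can fail in a finite domain, and observed that the known repairs either use infinitely many degrees of belief or assume the functional equations outright. Fitelson [6] noted that the objection bears on Heckerman's argument as well. Other characterizations of the likelihood ratio have been given by Good [7], Huber [8], and Crupi, Chater, and Tentori [9]. These also let the probabilities vary freely, and so do not determine what the axioms imply in one finite domain.

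That question is taken up here. Suppose that the space can be divided into events of probability at most δ, and consider the updates for which $p(HEe)$ and $p(\neg HEe)$ are at least μ. The main result is that Heckerman's properties imply
$$\big|h(U(H,E,e))-\log\lambda(H,E,e)\big|\le\delta^2\left(\frac{1+\log(1/\delta)}{\mu}\right)^{c} \tag{1}$$
for some nondecreasing function $h$, where $c$ is an absolute constant. No symmetry or product structure is required of the space.

Three further results accompany (1).

- An error of order δ² can occur, even when the outcomes are equally likely and updates combine by addition.
- Without the combination property, the worst-case error is of order exactly δ.
- If suitable events can be divided arbitrarily finely, the original conclusion holds exactly, with neither continuity nor the combination property.

The last of these is a fixed-space counterpart of the characterization in [9]. I know of no earlier version of (1) or of the other two results. The closest quantitative work appears to be that of Ellenberg and Jain [10], who showed that comparisons of distances determine a δ-dense subset of an interval with an optimal error exponent of 1.

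## Scope of the analysis

Absolute belief is taken to be a finitely additive probability $p$ on an algebra of subsets of a set Ω. Thus, the analysis concerns the characterization of updates, and not Cox's theorem itself. Propositions are identified with events, so that Heckerman's consistency property is automatic. The space has *mesh at most δ* if Ω has a finite partition into events of probability at most δ.

A triple $\tau=(H,E,e)$ is *regular* if $p(HEe)$ and $p(\neg HEe)$ are positive. It is *μ-regular* if both are at least μ, where $0<\mu\le 1/2$. Only regular triples are considered.¹ The prior and posterior log odds are
$$s(\tau)=\log\frac{p(He)}{p(\neg He)},\qquad t(\tau)=\log\frac{p(HEe)}{p(\neg HEe)},$$
and $\ell(\tau)=t(\tau)-s(\tau)$ is the log likelihood ratio. For a μ-regular triple, all three quantities have absolute value at most $\log(1/\mu)$.

## Fundamental properties for a belief update

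Let $\mathcal U$ and $\mathcal S$ be the sets of real values taken by $U$ and $s$. The following three properties are those of [2], with continuity omitted.

The *definition* of an update requires a function $f:\mathcal U\times\mathcal S\to\mathbb R$, strictly increasing in each argument, such that
$$t(\tau)=f(U(\tau),s(\tau)). \tag{2}$$

The *combination* property requires a function $g:\mathcal U\times\mathcal U\to\mathbb R$, strictly increasing in each argument, such that
$$U(H,E_1E_2,e)=g(U(H,E_1,e),U(H,E_2,E_1e)). \tag{3}$$
The function $g$ need not be associative.

The *independence correspondence* requires that
$$U(H,E_2,E_1e)=U(H,E_2,e) \tag{4}$$
whenever $p(E_2|HE_1e)=p(E_2|He)$ and $p(E_2|\neg HE_1e)=p(E_2|\neg He)$. Every function of λ satisfies (4).

## Some consequences of the axioms

Call $(v,s,t)$ a *point of $f$* if $t=f(v,s)$. For any two points of $f$,
$$s^*\le s\ \text{ and }\ t^*\ge t\quad\Longrightarrow\quad v\le v^*,\ \text{ with equality only if }(s,t)=(s^*,t^*). \tag{5}$$
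Indeed, if $v^*\le v$, then $t^*=f(v^*,s^*)\le f(v,s)=t$, and equality forces $v^*=v$ and $s^*=s$. Relation (5) will be called *dominance*. It implies that $U(\tau)$ depends only on $s(\tau)$ and $t(\tau)$.

Let $A$ and $B$ be disjoint events, and let $A'\subseteq A$ and $B'\subseteq B$ have positive probability. Write $[A,B;A',B']$ for the triple $(A,\,A'\cup B',\,A\cup B)$. By dominance, $(H,E,e)$ may always be replaced by $[He,\neg He;HEe,\neg HEe]$.

**Splitting.** *Under (2) and (4), the quantity $\varphi(A,A')=U[A,B;A',B]$ does not depend on $B$, and $\psi(B,B')=U[A,B;A,B']$ does not depend on $A$. If (3) also holds, then*
$$U[A,B;A',B']=g(\varphi(A,A'),\psi(B,B')). \tag{6}$$

To see this, take $H=A$, $e=\Omega$, $E_1=A\cup B$, and $E_2=A'\cup\neg A$. Then $E_1$ is certain given $H$, and $E_2$ is certain given $\neg H$. Both independence conditions therefore hold, whatever the probabilities may be. By (4), $U[A,B;A',B]=U(A,E_2,\Omega)$, which does not involve $B$. For ψ, take $H=\neg B$ and $E_2=B'\cup\neg B$ instead. Equation (6) is (3) applied to the two steps $(A,B)\to(A',B)\to(A',B')$. ∎

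**Comparison.** *Assume (2)–(4). Let $A'\subseteq A$, $C'\subseteq C$, and $D'\subseteq D$ have positive probability, with $D$ disjoint from $A\cup C$. Then*
$$\frac{p(A')}{p(A)}\le\frac{p(D')}{p(D)}\le\frac{p(C')}{p(C)}\quad\Longrightarrow\quad\varphi(A,A')\le\varphi(C,C'). \tag{7}$$

Dominance and splitting give
$$U[A,D;A',D']\le U[A,D;A,D]=\psi(D,D)=U[C,D;C,D]\le U[C,D;C',D'].$$
Expand the two ends by (6), and use the strict monotonicity of $g$. ∎

## Updates without the combination property

In this section, only (2) and (4) are assumed.

**First-order bound.** *Suppose that some event $W$ with $p(W)>0$ has a finite partition into events of probability at most $\delta p(W)$. Let $(v,s,t)$ and $(v^*,s^*,t^*)$ be points of $f$ with $|s|,|t|,|s^*|,|t^*|\le\log R$. Then*
$$(t^*-s^*)-(t-s)>16R^5\delta\quad\Longrightarrow\quad v<v^*. \tag{8}$$

Let $4\rho$ be the difference on the left, and let $d$ be the mean of $t-s$ and $t^*-s^*$. Then
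$$s-\rho+d=t+\rho,\qquad s^*+\rho+d=t^*-\rho.$$
Also $4R^5\delta<\rho\le\log R\le R$, so that $R^4\delta<1/4$. Measure probabilities relative to $W$, list the pieces of positive probability in some order, and put $\alpha=1/(2R^2)$.

Suppose that $d\le0$. Let $A'\subseteq A$ be the longest initial segments of the list with probabilities at most $\alpha\exp(d)$ and α. Let $B$ and $B^*$ be the longest final segments with probabilities at most $\alpha\exp(\rho-s)$ and $\alpha\exp(-\rho-s^*)$. The four targets lie in $[1/(2R^4),1/2]$. Hence $A$ is disjoint from $B$ and $B^*$, and each log probability falls short of the logarithm of its target by at most $4R^4\delta<\rho$.

It follows that $[A,B;A',B]$ has prior log odds below $s$ and posterior log odds above $t$. Likewise, $[A,B^*;A',B^*]$ has prior log odds above $s^*$ and posterior log odds below $t^*$. By dominance and splitting, $v<\varphi(A,A')<v^*$.

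If $d>0$, use the targets $\alpha\exp(-d)$ and α for $B'\subseteq B$, and the targets $\alpha\exp(s-\rho)$ and $\alpha\exp(s^*+\rho)$ for $A$ and $A^*$. The same argument gives $v<\psi(B,B')<v^*$. ∎

In particular, when the mesh is at most δ, two μ-regular triples are ordered correctly by $U$ if their log likelihood ratios differ by more than $16\delta/\mu^5$.

**Exact characterization.** *If such an event $W$ exists for every $\delta>0$, then $h(U)=\log\lambda$ on all regular triples, for some strictly increasing $h$.*

If $f(v,s)-s$ depended on $s$, then (8), with δ small enough, would give $v<v$. Therefore $f(v,s)=s+h(v)$, and $h$ is strictly increasing because $f$ is. ∎

This covers nonatomic spaces. It also covers every distribution on the positive integers with $p_{n+1}/p_n\to1$, since $W$ can be a long run of large integers.

The order δ in (8) cannot be improved.

**First-order example.** *For every large $N$, there is a space of mesh at most $2/N$ with an update satisfying (2) and (4), where $f$ is continuous, and with $1/7$-regular triples such that*
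$$\ell(\tau^*)-\ell(\tau)\ge\frac1{3N}\quad\text{and}\quad U(\tau^*)<U(\tau).$$

Give $N$ points probabilities proportional to algebraically independent weights. Choose the weights so close to 1 that every log odds is within $0.01/N$ of the logarithm of the corresponding ratio of cardinalities. Call $[A,B;A',B']$ *special* if $|A|=|B|$, $|A'|=|B'|$, and $\ell>0$. Put $U=\ell+1/N$ for special triples, and $U=\ell$ otherwise.

A special triple has $A'\ne A$ and $B'\ne B$. Its likelihood ratio $p(A')p(B)/(p(A)p(B'))$ is therefore built from four pairwise nonproportional linear forms in the weights. By unique factorization, the value of λ determines the pairs $\{A',B\}$ and $\{A,B'\}$. The only inclusion of a member of the first pair in a member of the second is $A'\subseteq A$, so λ determines all four sets. Thus $U$ is a function of λ, and (4) holds.

Next, (5) holds among the triples. The only case needing attention has τ special and $\tau^*$ not special. Since $\ell(\tau^*)\ge\ell(\tau)>0$, one of the two cardinality conditions fails for $\tau^*$. Unequal positive integers with sum at most $N$ satisfy $|\log(a/b)|\ge\log(1+2/N)$. Hence $s(\tau^*)\le-1.8/N$ or $t(\tau^*)\ge1.8/N$, and so $\ell(\tau^*)-\ell(\tau)>1/N$, as required.

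List the values of $(U,s,t)$ as $(v_k,s_k,t_k)$. By (5), $t_k$ is a strictly increasing function of $(v_k,s_k)$ in the product order. For small $\nu>0$ and large Λ, it is interpolated by
$$f(v,s)=\nu(v+s)+\max_k\big[t_k-\nu(v_k+s_k)-\Lambda(v_k-v)_+-\Lambda(s_k-s)_+\big],$$
which is continuous and strictly increasing in each argument.

Finally, consider triples obtained by deleting one point from each of $A$ and $B$. Take $|A|=|B|=\lfloor N/2\rfloor$ for τ. By algebraic independence $\ell(\tau)\neq0$, so τ is special after an exchange of $A$ and $B$, if necessary. Then $\ell(\tau)\le0.02/N$ and $U(\tau)>1/N$. Take $|A|=\lfloor0.55N\rfloor$ and $|B|=\lfloor0.45N\rfloor$ for $\tau^*$. Then $U(\tau^*)=\ell(\tau^*)$ lies between $0.38/N$ and $0.43/N$. ∎

## A particular update in a finite domain

The next example shows how much can be expected when the combination property is restored. As in [4], the idea is to make a perturbation too small to disturb the order of the absolute beliefs.

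**Second-order example.** *For every large $N$, the uniform space on $N$ points has an update satisfying (2)–(4), with $f$ continuous and $g(x,y)=x+y$, and has $1/7$-regular triples such that*
$$\ell(\tau^*)-\ell(\tau)\ge\frac1{12N^2}\quad\text{and}\quad U(\tau^*)<U(\tau). \tag{9}$$

Choose a prime $q$ in $(N/6,N/3]$, and let $\operatorname{ord}_q(x)$ be the exponent of $q$ in the rational number $x$. For $s\in\mathcal S$, put
$$\iota(s)=s+\frac{\operatorname{ord}_q(\exp s)}{4N^2}.$$
Since $q^2>N$, these exponents lie in $\{-1,0,1\}$. Distinct members of $\mathcal S$ differ by at least $\log(1+N^{-2})>1/(2N^2)$. Thus ι is strictly increasing, and it extends to an increasing homeomorphism of $\mathbb R$. Define
$$U=\iota(t)-\iota(s)=\log\lambda+\frac{\operatorname{ord}_q(\lambda)}{4N^2}.$$
The first expression gives (2), with $f(v,s)=\iota^{-1}(v+\iota(s))$, and gives (3) with addition. The second expression gives (4).

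Let $\tau_m$ have cardinalities $[m+1,m;m,m-1]$, so that $\lambda(\tau_m)=m^2/(m^2-1)$. Take $\tau=\tau_q$ and $\tau^*=\tau_{\lfloor0.995q\rfloor}$. Both are $1/7$-regular, and
$$\ell(\tau^*)-\ell(\tau)=\frac{0.995^{-2}-1+o(1)}{q^2}\in\left[\frac{0.09}{N^2},\frac{0.37}{N^2}\right].$$
However, $U(\tau)=\ell(\tau)+0.5/N^2$, while $U(\tau^*)=\ell(\tau^*)$. ∎

## Probabilistic belief updates in an arbitrary domain

It will now be shown that, apart from logarithmic factors, no space permits a larger discrepancy than (9).

**Theorem.** *There is an absolute constant $c$ with the following property. Let the space have mesh at most $\delta\le1$, let $U$ satisfy (2)–(4), and put $L=(1+\log(1/\delta))/\mu$. Then, for all μ-regular triples,*
$$\ell(\tau^*)-\ell(\tau)>\delta^2L^c\quad\Longrightarrow\quad U(\tau)<U(\tau^*). \tag{10}$$

Inequality (1) follows by taking $h(v)=\sup\{\ell(\tau):\tau\text{ is μ-regular and }U(\tau)\le v\}$.

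The proof first constructs many events of nearly equal probability. Ratios of their unions approximate most numbers to second order, and at such numbers the prior and posterior can be shifted together at small cost. A short sequence of shifts then carries any two updates to nearly the same prior, where dominance applies.

Note that $L\ge2$, so absolute constants can be absorbed into powers of $L$. The hypothesis of (10) implies $\delta^2L^c<2\log(1/\mu)\le L$. Since $c$ will be chosen last, *δ may be assumed smaller than any fixed power of $1/L$*. This assumption is used throughout.

### Events of nearly equal probability

Put $M=\lfloor1/(800\delta L^2)\rfloor$. A *ruler* is a family of $7M$ disjoint events, called *blocks*, whose probabilities lie in $[w,(1+\delta^3)w]$ for some $w\ge\delta$. For any ruler, $L^{-13}\le Mw\le1$. Moreover, the log ratio of the probabilities of a union of $a$ blocks and a union of $b$ blocks is within $\delta^3$ of $\log(a/b)$.

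**Existence of rulers.** *Every event of probability at least μ contains a ruler.*

The sunflower lemma of Erdős and Rado [11] states that a family of more than $r!(k-1)^r$ sets of size $r$ has $k$ members whose pairwise intersections all equal one set, the core. Its use to find disjoint sets with equal sums is due to Erdős and Sárközy [12].

By merging pieces of the partition, find $n\ge\mu/(4\delta)$ disjoint subevents with probabilities in $[\delta,2\delta]$. Let $r=\lceil\log(1/\delta)\rceil\le\mu L$. Unions of $r$ of these events have probabilities in $[r\delta,2r\delta]$. This range is covered by at most $2r/\delta^3\le55^r$ intervals of length $\delta^4$. One interval therefore receives at least
$$\binom nr55^{-r}\ge r!\left(\frac n{55r^2}\right)^r\ge r!\left(\frac1{110\,\delta L^2}\right)^r>r!\,(7M)^r$$
of the $r$-element subsets. Apply the sunflower lemma with $k=7M$, and delete the core. The resulting events are disjoint, have probability at least δ, and differ in probability by at most $\delta^4$. ∎

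### Short sums of logarithms

**Short sums.** *There is an absolute constant $c_1\ge100$ such that the following holds with $K=L^{c_1}$. If $|\theta|\le30\log L$, then θ is within $\delta^2$ of a sum $\beta_1+\dots+\beta_n$ in which $n\le K$, each term is $\pm\log k$ for a positive integer $k\le K$, and every partial sum has absolute value at most $\frac12\log K$.*

The first step is the classical pigeonhole argument for the Prouhet–Tarry–Escott problem (see [13]). Let $r=\lceil50L\rceil$ and $m=r^3$. For $I\subseteq\{0,\dots,m-1\}$, the vector $(\sum_{i\in I}i^k)_{0\le k<r}$ takes at most $(m^r+1)^r<2^m$ values, so two subsets share a vector. Their difference gives a nonzero polynomial $P(z)=\sum_{i<m}\omega_iz^i$, with $\omega_i\in\{-1,0,1\}$, that vanishes to order at least $r$ at 1. After division by a power of $z$, it may be assumed that $\omega_0\ne0$.

For $k\ge1$, define
$$\gamma_k=\int_0^\infty P(\exp(-x))^2\exp(-kx)\,\frac{dx}x=-\sum_{i,j}\omega_i\omega_j\log(k+i+j). \tag{11}$$
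The equality follows from $\sum\omega_i\omega_j=0$ and the identity $\int_0^\infty(\exp(-x)-\exp(-ax))\,dx/x=\log a$.

The numbers $\gamma_k$ are positive and decreasing. Since $|P|\ge1/2$ on $[0,1/3]$, the number $\gamma_2$ exceeds a positive absolute constant. Also $\gamma_1\le m^2\log(2m)$. The Cauchy–Schwarz inequality gives $\gamma_{k+1}^2\le\gamma_k\gamma_{k+2}$, and hence
$$\gamma_k/\gamma_{k+1}\le\gamma_1/\gamma_2\le L^{O(1)}. \tag{12}$$
Taylor's theorem gives $|P(\exp(-x))|\le m^{r+1}x^r/r!$ for $x\ge0$. Therefore
$$\gamma_{4m}\le\frac{m^{2r+2}(2r-1)!}{(r!)^2(4m)^{2r}}\le m^24^{-r}\le2^{-r}\le\delta^2.$$

Subtract from $|\theta|$ as many copies of $\gamma_1$ as possible, then as many of $\gamma_2$, and so on through $\gamma_{4m}$. The remainder is at most $\delta^2$. By (12) and the lower bound on $\gamma_2$, only $L^{O(1)}$ copies are used. Expanding them by (11) approximates θ by $L^{O(1)}$ terms $\pm\log k$ with $k\le6m$.

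To order the terms, choose one of sign opposite to the current sum whenever possible. Once one sign is exhausted, the sum moves monotonically to its final value. Every partial sum is then at most $\max(|\theta|,\log 6m)$ in absolute value, and a large enough $c_1$ meets all the requirements. ∎

### Good numbers

Put
$$Y=\frac M{256K^6},\qquad\eta=\delta^2L^{c_2},\qquad\varepsilon=10K\eta,$$
where the absolute constant $c_2>0$ is chosen below. By the assumption on δ, it may be supposed that $\varepsilon\le1/100$. Call $x$ *good* if $|x|\le\log K$ and $|x-\log(a/b)|\le\eta$ for some positive integers $a,b\le Y$.

**Nesting.** *If $x_1,x_2,x_3$ are good, there are positive integers $M/K\ge a_1\ge a_2\ge a_3$ and $M/K\ge b_1\ge b_2\ge b_3$ with $|x_k-\log(a_k/b_k)|\le\eta$ for each $k$.*

Let $Y_k=(8K^2)^{3-k}Y$. Multiply the numerator and denominator of the fraction for $x_k$ by an integer so that $b_k\in[Y_k,2Y_k]$. Then $a_k\in[Y_k/(2K),4KY_k]$. The claim follows from $4KY_{k+1}=Y_k/(2K)$ and $4KY_1=M/K$. ∎

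Let $\mathcal P$ be the set of primes in $(M/2,M]$, and write $z_j=\log(j/M)$ for $j\in\mathcal P$.

**Abundance.** *If $c_2$ is large enough and $|\sigma|\le\log K-1$, then $\sigma-z_j$ is good for all but a proportion at most $1/(1000K)$ of the primes $j\in\mathcal P$. The same holds for $\sigma+z_j$.*

Goodness is preserved by a change of sign, so only the first claim needs proof. Put $X=Y/(2K)\ge2K$ and $\alpha=M\exp\sigma$. Then $\xi=\alpha/j=\exp(\sigma-z_j)$ lies in $[1/K,K]$.

Dirichlet's approximation theorem gives integers $a$ and $b$ with $1\le b\le X$ and $|b\xi-a|\le1/X$. It follows that $1\le a\le Y$ and
$$|\log\xi-\log(a/b)|\le\frac{2K}{bX}.$$
Thus, if $\log\xi$ is not good, then $b<2K/(\eta X)$. For each such $b$, the integer $aj$ lies within $M/X$ of $b\alpha$, and so has at most $3M/X$ possible values. Since $a\le M/2$, each value determines $j$ as its only prime factor above $M/2$. Hence at most $6KM/(\eta X^2)$ primes are exceptional.

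By the prime number theorem, $|\mathcal P|\ge M/(3\log M)$ for large $M$. The exceptional proportion is therefore at most
$$\frac{18K\log M}{\eta X^2}\le L^{O(1)}\frac{\delta^2}{\eta},$$
where the implied constant does not depend on $c_2$. This proves the claim. ∎

### Shifting an update

It is convenient to extend the update to all real pairs by
$$u(s,t)=\sup\{U(\tau):s(\tau)\ge s,\ t(\tau)\le t\}\in[-\infty,\infty].$$
This function is nonincreasing in $s$ and nondecreasing in $t$. By dominance, $u(s(\tau),t(\tau))=U(\tau)$.²

**One shift.** *If $s-2\eta$ and $t+2\eta$ are good, and $\beta=\log(k/l)$ for positive integers $k,l\le K$, then*
$$u(s,t)\le u(s+\beta-4\eta,\ t+\beta+4\eta). \tag{13}$$

By nesting, choose $a\ge a'$ and $b\ge b'$, all at most $M/K$, with $\log(a/b)$ within η of $s-2\eta$ and $\log(a'/b')$ within η of $t+2\eta$. Sort the blocks of a ruler by increasing probability, and cut the list into seven groups of $M$. Form events as follows.

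| Group | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Event | $A'$ | $D'$ | $C'$ | $C\setminus C'$ | $D\setminus D'$ | $A\setminus A'$ |
| Blocks used | $la'$ | $la'$ | $ka'$ | $k(a-a')$ | $l(a-a')$ | $l(a-a')$ |

From the seventh group, form $B'\subseteq B$ with $lb'$ and $lb$ blocks. The sorting ensures that
$$\frac{p(A\setminus A')}{p(A')}\ge\frac{p(D\setminus D')}{p(D')}\ge\frac{p(C\setminus C')}{p(C')}.$$
By (7), $\varphi(A,A')\le\varphi(C,C')$. By (6), it follows that
$$U[A,B;A',B']\le U[C,B;C',B'].$$

The prior and posterior log odds of the left triple are within $\eta+\delta^3\le2\eta$ of $s-2\eta$ and $t+2\eta$. Its update is therefore at least $u(s,t)$. Those of the right triple are within $2\eta$ of $s+\beta-2\eta$ and $t+\beta+2\eta$. Its update is therefore at most the right side of (13). ∎

**Transport.** *Let $|\sigma|,|\sigma'|\le14\log L$ and $|d|\le2\log L$. Fix a sign, and put $z=\pm z_j$. For all but a proportion at most $1/500$ of the primes $j\in\mathcal P$,*
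$$u(\sigma+z,\ \sigma+z+d)\le u(\sigma'+z,\ \sigma'+z+d+\varepsilon). \tag{14}$$

Take a short sum $\beta_1+\dots+\beta_n$ for $\theta=\sigma'-\sigma+(4K+1)\eta$. The sum does not depend on $j$. For $0\le k\le n$, let $S_k$ be its $k$th partial sum, and put
$$s_k=\sigma+z+S_k-4k\eta,\qquad t_k=\sigma+z+d+S_k+4k\eta.$$
Each of the $2n$ numbers $s_k-2\eta$ and $t_k+2\eta$, for $k<n$, is $z$ plus a fixed number of absolute value at most $\frac12\log K+17\log L\le\log K-1$. By abundance, they are all good outside a proportion $1/500$ of the primes.

In that case, repeated use of (13) gives $u(s_0,t_0)\le u(s_n,t_n)$. Since $|S_n-\theta|\le\eta$, one has $s_n\ge\sigma'+z$ and $t_n\le\sigma'+z+d+\varepsilon$. This gives (14). ∎

### Completion of the argument

Consider a μ-regular triple $\tau=[A,B;A',B']$, and put
$$d_1=\log\frac{p(A')}{p(A)},\qquad d_2=\log\frac{p(B)}{p(B')},\qquad\ell=d_1+d_2=\ell(\tau).$$
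Choose $i$ and $j$ independently and uniformly from $\mathcal P$.

**Relocation.** *Fix $x_0$ with $|x_0|\le2\log L$, and put $x=x_0+z_i-z_j$. Each of the following four inequalities fails with probability at most $1/500$:*
$$u(x,x+d_1-2\varepsilon)\le\varphi(A,A')\le u(x,x+d_1+2\varepsilon), \tag{15}$$
$$u(x,x+d_2-2\varepsilon)\le\psi(B,B')\le u(x,x+d_2+2\varepsilon). \tag{16}$$

Take a ruler inside $B$, and put $\sigma=\log(p(A)/(Mw))$, so that $|\sigma|\le13\log L$. By splitting, $\varphi(A,A')$ can be evaluated with a union of $j$ blocks in place of $B$. The prior log odds then lie in $[\sigma-\delta^3-z_j,\ \sigma-z_j]$, and the posterior log odds are obtained by adding $d_1$. Hence
$$u(\sigma-z_j,\ \sigma-z_j+d_1-\delta^3)\le\varphi(A,A')\le u(\sigma-\delta^3-z_j,\ \sigma-z_j+d_1).$$
Condition on $i$, and use (14) with $z=-z_j$. Transport from $\sigma-\delta^3$ to $x_0+z_i$, with $d=d_1+\delta^3$, gives the upper bound in (15). Transport from $x_0+z_i$ to σ, with $d=d_1-2\varepsilon$, gives the lower bound.

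For (16), take a ruler inside $A$, put $\sigma=\log(Mw/p(B))$, and use a union of $i$ blocks in place of $A$. Then
$$u(\sigma+\delta^3+z_i,\ \sigma+z_i+d_2)\le\psi(B,B')\le u(\sigma+z_i,\ \sigma+z_i+d_2+\delta^3).$$
Condition on $j$, and use (14) in the same way, with $z=z_i$ and with $x_0-z_j$ in place of $x_0+z_i$. ∎

Now let $\tau^*$ be a second μ-regular triple, and mark its quantities with asterisks. Put $x=z_i-z_j$ and $x^*=x-4\varepsilon$. Consider the following ten conditions.

- The numbers $x-\varepsilon$, $\ x+d_1+3\varepsilon$, and $x+\ell+7\varepsilon$ are good.
- $\varphi\le u(x,\,x+d_1+2\varepsilon)$ and $\psi\le u(x+d_1+4\varepsilon,\,x+\ell+6\varepsilon)$.
- The numbers $x^*+\varepsilon$, $\ x^*+d_1^*-3\varepsilon$, and $x^*+\ell^*-7\varepsilon$ are good.
- $\varphi^*\ge u(x^*,\,x^*+d_1^*-2\varepsilon)$ and $\psi^*\ge u(x^*+d_1^*-4\varepsilon,\,x^*+\ell^*-6\varepsilon)$.

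By abundance and relocation, each fails with probability at most $1/500$. Fix $i$ and $j$ for which all ten hold.

Apply nesting to the first three good numbers, and realize the resulting integers as unions of blocks of a ruler. This gives events $A_1\supseteq A_2\supseteq A_3$ and $B_1\supseteq B_2\supseteq B_3$, with $A_1$ and $B_1$ disjoint. Their log odds $y_k=\log(p(A_k)/p(B_k))$ are within $2\eta\le\varepsilon$ of the three numbers. Therefore $\varphi\le u(y_1,y_2)$ and $\psi\le u(y_2,y_3)$. Because the events are nested, the combination property applies to them, and
$$U(\tau)=g(\varphi,\psi)\le g(u(y_1,y_2),u(y_2,y_3))=u(y_1,y_3).$$
The other three good numbers give $y_1^*,y_2^*,y_3^*$ in the same way, with
$$U(\tau^*)=g(\varphi^*,\psi^*)\ge g(u(y_1^*,y_2^*),u(y_2^*,y_3^*))=u(y_1^*,y_3^*).$$

If $\ell^*-\ell>20\varepsilon$, then
$$y_1^*\le x-2\varepsilon\le y_1,\qquad y_3^*\ge x+\ell^*-12\varepsilon>x+\ell+8\varepsilon\ge y_3.$$
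Both $(y_1,y_3)$ and $(y_1^*,y_3^*)$ are the log odds of actual triples. Dominance therefore gives the strict inequality $u(y_1,y_3)<u(y_1^*,y_3^*)$, and so $U(\tau)<U(\tau^*)$. Since $20\varepsilon=200\,\delta^2L^{c_1+c_2}$, the theorem holds for a sufficiently large absolute constant $c$. ∎

## Conclusions

The axioms for belief updates need not single out the likelihood ratio in a finite domain, but they determine it much more precisely than the size of the individual outcomes would suggest. Fix $\mu\le1/7$, and consider the largest gap in log likelihood ratio that an update can misorder, over all spaces of mesh at most δ. As δ tends to zero, this gap is of order δ without the combination property, and is $\delta^{2-o(1)}$ with it. Thus, an axiom that is redundant in rich domains doubles the exponent of accuracy in finite ones.

The constant $c$ has not been optimized, and (1) should be read as an asymptotic bound. Whether its logarithmic factor can be removed remains open.

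## Notes

¹ The positive results assume nothing about conclusive evidence. The two examples extend to such evidence just as $\log\lambda$ does, by taking the values $\pm\infty$.

² Infinite values of $u$ cause no difficulty, because $g$ is applied only to updates of actual triples.

## References

[1] R. T. Cox. Probability, frequency and reasonable expectation. *American Journal of Physics* 14 (1946), 1–13.

[2] D. E. Heckerman. An axiomatic framework for belief updates. In *Uncertainty in Artificial Intelligence 2*, North-Holland, 1988. arXiv:1304.3091.

[3] J. B. Paris. *The Uncertain Reasoner's Companion*. Cambridge University Press, 1994.

[4] J. Y. Halpern. A counterexample to theorems of Cox and Fine. *Journal of Artificial Intelligence Research* 10 (1999). arXiv:1105.5450.

[5] J. Y. Halpern. Cox's theorem revisited. *Journal of Artificial Intelligence Research* 11 (1999). arXiv:cs/9911012.

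[6] B. Fitelson. A Bayesian account of independent evidence with applications. *Philosophy of Science* 68 (2001), S123–S140.

[7] I. J. Good. Corroboration, explanation, evolving probability, simplicity and a sharpened razor. *British Journal for the Philosophy of Science* 19 (1968), 123–143.

[8] F. Huber. Milne's argument for the log-ratio measure. *Philosophy of Science* 75 (2008), 413–420.

[9] V. Crupi, N. Chater, and K. Tentori. New axioms for probability and likelihood ratio measures. *British Journal for the Philosophy of Science* 64 (2013), 189–204.

[10] J. S. Ellenberg and L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.

[11] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35 (1960), 85–90.

[12] P. Erdős and A. Sárközy. Arithmetic progressions in subset sums. *Discrete Mathematics* 102 (1992), 249–264.

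[13] P. Borwein. *Computational Excursions in Analysis and Number Theory*. Springer, 2002.
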